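# The Optimal Size of Graph Hypoelliptic Laplacians: Unit Tangent Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Hypoelliptic Diffusion Maps* (HDM) approximate the operators $\Delta^H+\gamma\Delta^V$ on the unit tangent bundle of a closed Riemannian $d$-manifold by Laplacians of graphs with symmetric non-negative weights. We determine, up to constants and uniformly in $0\le\gamma\le1$, how many vertices such a graph needs in order to reproduce the operator on smooth functions with a small error $\eta$. The manifold is assumed to be connected and to satisfy a curvature condition at one point; for a surface, this means that it is not flat. The answer is $\eta^{-d/2}s^{-(d-1)}$, where $s=\eta$ for $\gamma\le\eta$, $s=\gamma^{3/4}\eta^{1/4}$ for $\eta\le\gamma\le\eta^{1/5}$, and $s=(\eta/\gamma)^{1/2}$ for $\gamma\ge\eta^{1/5}$. The lower bound covers all placements of the vertices and all symmetric non-negative weights, even if only the degree-weighted mean error is small. The matching example is built from the known geometry and is accurate at every vertex. Its vertices lie on a branching family of almost parallel vector fields.

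**Contents.** 1. Introduction. 2. Motivating the Branching Construction. 3. Optimal Discretization: The Formulation. 4. Sharp Bounds on Unit Tangent Bundles. 5. The Example of SO(3). 6. Discussion and Future Work. A. Geometry and Approximation on Unit Tangent Bundles. B. Proofs of Theorems 4.2, 4.3 and Propositions 4.5, 4.6.

## 1. Introduction

Many methods of data analysis replace a continuous space by a weighted graph, and a diffusion on that space by a random walk on the graph. Their cost depends on how many vertices are needed before the walk resembles the diffusion. For Diffusion Maps [2], this question has been studied through the pointwise convergence of graph Laplacians [1, 16], and the analysis extends to Vector Diffusion Maps [17].

Gao's Hypoelliptic Diffusion Maps [6, 7] sample both the base and the fibres of a bundle. On the unit tangent bundle $UTM$ of a closed $d$-manifold, the method uses a base bandwidth $\epsilon$ and a fibre bandwidth $\delta$. Its generator approximates
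$$L_\gamma=\Delta^H+\gamma\Delta^V,$$
with $\gamma$ proportional to $\delta/\epsilon$. By [6, Theorem 4.12], about $\eta^{-(3d+7)}\max\{\gamma,\eta\}^{-(d-1)}$ random points suffice for an error $\eta$. We ask how far this can be lowered by any change in the analysis, the sampling, or the similarity measure.

The closest earlier work concerns finite difference schemes with non-negative coefficients. Motzkin and Wasow [13] showed that no fixed stencil serves all elliptic operators. Kocan [10] and Reisinger [15] quantified the growth of the stencil with the anisotropy. Finlay and Oberman [5] constructed schemes for degenerate operators on point clouds, and Cosentino, Oberhauser and Abate [3] built Markov chains with small state spaces on lattices. For ellipticity ratio $\gamma$, Ye and Tian [20] obtained positive stencils whose radius is $O(\gamma^{-1/2})$ times the fill distance. In dimension $2d-1$, a radius $\sqrt\eta$ then corresponds to $(\gamma\eta)^{-(2d-1)/2}$ points. These works take a lattice or a point cloud as given. Here the vertices are free, and the weights must be symmetric.

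We prove that, for connected $M$ satisfying a curvature condition at one point, the optimal number of vertices is of order
$$N(\eta,\gamma)=\eta^{-d/2}s_*^{-(d-1)},\qquad
s_*=\begin{cases}\eta,&0\le\gamma\le\eta,\\ \gamma^{3/4}\eta^{1/4},&\eta\le\gamma\le\eta^{1/5},\\ (\eta/\gamma)^{1/2},&\eta^{1/5}\le\gamma\le1.\end{cases}\tag{1.1}$$
The two ends are what one would guess. They count balls of radius $\sqrt\eta$ in the sub-Riemannian and the Riemannian metric, respectively. The main content lies between them. The cost is not monotone in $\gamma$, and at $\gamma=\eta^{1/5}$ it is smaller than at either end by a power of $\eta$. To our knowledge this dependence on $\gamma$, and its attainment by symmetric weights, are new.

Two further results locate the limits of the theorem. If $\gamma=\eta^g$ with $0<g<1$, random sampling needs polynomially more points than (1.1) to be accurate at a prescribed sample point, whatever the weights. If $1/5<g<1$, the lower bound for the mean error fails by a power of $\eta$ once symmetry is dropped.

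Section 2 explains the exponents informally. Section 3 formulates the problem, and Section 4 states the results. Section 5 specializes them to the example $\mathrm{SO}(3)$ of [6], and Section 6 lists open questions. Appendix A collects the tools, and Appendix B contains the proofs.

## 2. Motivating the Branching Construction

This section is heuristic and is not used in the proofs.

An error $\eta$ calls for horizontal steps of length about $\sqrt\eta$. A typical step then has vertical component at most $\sqrt{\gamma\eta}$. To leave larger gaps $s$ in the fibres, the vertices must line up along almost horizontal sheets.

If a sheet has slope $\sigma$, diffusion along it produces an unwanted mixed derivative of size $\sigma$. This can be cancelled by jumps between sheets, with horizontal length $\ell$, vertical length $s$ and rate $\sigma/(\ell s)$. These jumps create a vertical diffusion $\sigma s/\ell$, which must not exceed $\gamma$. They also create a fourth-order error $\sigma\ell^3/s$, which must not exceed $\eta$. Eliminating $\ell$ gives
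$$\sigma^4s^2\lesssim\gamma^3\eta .$$

Curvature forces a sheet over a disc of radius $\rho$ to have slope at least of order $\rho$. Sheets must therefore be short and merge with their neighbours. Merging within distance $\rho$ requires slope $s/\rho$. The best choice is $\sigma=\rho=\sqrt s$, which gives $s\lesssim\gamma^{3/4}\eta^{1/4}$. Finally, vertical jumps of length $s$ have their own error $\gamma s^2$, so $s\lesssim(\eta/\gamma)^{1/2}$. The two restrictions cross at $\gamma=\eta^{1/5}$.

## 3. Optimal Discretization: The Formulation

### 3.1. Basic Setup

Let $M\subset\mathbb R^D$ be a smooth, closed, connected, isometrically embedded Riemannian manifold of dimension $d\ge2$. Then $UTM\subset\mathbb R^{2D}$. Write $S_x$ for the unit sphere of $T_xM$, and $P_{x'x}:T_xM\to T_{x'}M$ for parallel transport along a short geodesic. The operator $\Delta^V$ is the Laplacian of the fibres, and
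$$\Delta^Hf(x,v)=\Delta_M\big[x'\mapsto f(x',P_{x'x}v)\big](x).$$
These are the operators $\Delta_S^V$ and $\Delta_S^H$ of [6]. Constants may depend on $M$ and its embedding, but not on $\eta$, $\gamma$ or the graph.

### 3.2. Graphs and Their Errors

**Definition 3.1.** A *weighted graph on $UTM$* consists of a finite non-empty set $\mathscr X\subset UTM$, masses $\mu(a)>0$, and weights $W(a,b)=W(b,a)\ge0$. Its *rates* and *generator* are
$$q(a,b)=\frac{W(a,b)}{\mu(a)},\qquad Qf(a)=\sum_{b\in\mathscr X}q(a,b)\big(f(b)-f(a)\big).$$

Every random-walk graph hypoelliptic Laplacian of [6, §3.2], with any normalization and time scale, is of the form $-Q$, with $\mu$ proportional to the degree. Conversely, one can make the degree proportional to $\mu$ by adding loops.

**Definition 3.2.** Let $\mathcal M$ be the set of monomials of degree at most $4$ on $\mathbb R^{2D}$, and put
$$\operatorname{err}(a)=\sum_{f\in\mathcal M}|Qf(a)-L_\gamma f(a)|.$$
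The *uniform error* is $\max_a\operatorname{err}(a)$. The *mean error* is $\sum_a\mu(a)\operatorname{err}(a)/\sum_a\mu(a)$.

By Lemma A.1, $\operatorname{err}(a)$ is comparable to the supremum of $|Qf(a)-L_\gamma f(a)|$ over $\|f\|_{C^4}\le1$. Thus our example works for all $C^4$ functions, while our lower bound assumes accuracy only for finitely many polynomials.

## 4. Sharp Bounds on Unit Tangent Bundles

### 4.1. Arbitrary Samples

**Assumption 4.1.** For some $(x_0,v_0)\in UTM$, the vectors $R(X,Y)v_0$, with $X,Y\in T_{x_0}M$, span $v_0^\perp$. Here $R$ is the curvature tensor.

This holds if every plane containing $v_0$ has non-zero sectional curvature. For $d=2$ it says that $M$ is not flat.

**Theorem 4.2 (Lower Bound).** *Under Assumption 4.1 there are $c,\eta_0>0$ with the following property. For $0<\eta\le\eta_0$ and $0\le\gamma\le1$, every weighted graph with mean error at most $\eta$ has at least $cN(\eta,\gamma)$ vertices, and meets at least $c\eta^{-d/2}$ fibres.*

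The proof applies unchanged to $L_\gamma+X_0+\gamma Y_0$, for fixed smooth horizontal and vertical fields $X_0$ and $Y_0$. It therefore covers the density-dependent limits in [6, Theorem 4.5]. Some curvature assumption is necessary: on $\mathbb R^d/\mathbb Z^d$ with $\gamma=0$, one constant vector over a square grid achieves error $\eta$ with $O(\eta^{-d/2})$ vertices.

**Theorem 4.3 (A Matching Example).** *For every $M$ as in Section 3.1 there are $C,\eta_0>0$ with the following property. For $0<\eta\le\eta_0$ and $0\le\gamma\le1$, there is a weighted graph with uniform error at most $\eta$ that meets at most $C\eta^{-d/2}$ fibres and has at most $Cs_*^{-(d-1)}$ vertices in each. It can be chosen with at most $CN(\eta,\gamma)$ edges.*

Solving $N(\eta,\gamma)=n$ for $\eta$ gives the optimal rates.

**Corollary 4.4.** *Under Assumption 4.1, the best error, mean or uniform, of a weighted graph with at most $n$ vertices has order*

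1. *$n^{-2/(3d-2)}$ for $\gamma=0$;*
2. *$n^{-2/(2d-1)}$ for $\gamma=1$;*
3. *$n^{-10/(9d-4)}$ for $\gamma=n^{-2/(9d-4)}$, and no $\gamma\in[0,1]$ gives a smaller order.*

### 4.2. Random Samples

In [6, Assumption 4.10], one draws $N_B$ independent base points and then $N_F$ points on each of their fibres. Each point has a fixed bounded density on $UTM$.

**Proposition 4.5 (The Cost of Random Sampling).** *Let $a$ be a sample point with prescribed indices, let $\eta$ be small, and let $0\le\gamma\le1$. The probability that some non-negative rates, possibly depending on the whole sample, give $\operatorname{err}(a)\le\eta$ is at most*
$$CN_BN_F\,\eta^{d/2}\big(\eta\max\{\gamma,\eta\}\big)^{(d-1)/2}.$$
*Here $C$ also depends on the bound for the density.*

For $\gamma\ge\eta$, random sampling thus loses at least a factor of order $\min\{(\gamma/\eta)^{1/4},\gamma^{-1}\}^{d-1}$ against Theorem 4.3.

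### 4.3. The Role of Symmetry

For a weighted graph, the normalized $\mu$ is a stationary distribution of the walk. The mean error therefore has an analogue for arbitrary non-negative rates.

**Proposition 4.6 (Directed Graphs).** *Fix $1/5<g<1$ and let $\gamma=\eta^g$. There is $\varepsilon>0$ such that, for small $\eta$, some set of at most $\eta^\varepsilon N(\eta,\gamma)$ points of $UTM$ carries non-negative rates for which the mean of $\operatorname{err}$ under every stationary distribution is $O(\eta)$.*

All four results are proved in Appendix B.

## 5. The Example of SO(3)

The experiments in [6] use $UTS^2=\mathrm{SO}(3)$, which satisfies Assumption 4.1. The table gives numbers of vertices for error $\eta$. The second column omits logarithmic factors.

| $\gamma$ | Sufficient by [6] | Necessary for random samples | Optimal |
|---|---|---|---|
| $0$ | $\eta^{-14}$ | $\eta^{-2}$ | $\eta^{-2}$ |
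| $\eta^{1/2}$ | $\eta^{-27/2}$ | $\eta^{-7/4}$ | $\eta^{-13/8}$ |
| $\eta^{1/5}$ | $\eta^{-66/5}$ | $\eta^{-8/5}$ | $\eta^{-7/5}$ |
| $1$ | $\eta^{-13}$ | $\eta^{-3/2}$ | $\eta^{-3/2}$ |

In each row, the graph of Theorem 4.3 uses about $\eta^{-1}$ points of the sphere. All the variation comes from the number of directions at each point.

## 6. Discussion and Future Work

Under Assumption 4.1, formula (1.1) settles the order of the consistency error available to graph hypoelliptic Laplacians on $UTM$. Several questions remain.

1) *Spectral Accuracy.* Our lower bound concerns the action of the generator, as do the theorems of [6]. It does not exclude faster convergence of finitely many eigenvalues.

2) *Learning the Design.* Theorem 4.3 uses exact parallel transports and chooses its base points. We do not know how much of the gain survives when these are estimated or sampled.

3) *Directed Graphs.* Proposition 4.6 shows that the optimal size for the mean error changes without symmetry. We have not determined that size.

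## Appendix A. Geometry and Approximation on Unit Tangent Bundles

### A.1. Coordinate Charts and Moments

For nearby $x,p,p'\in M$, the map $P_{p'x}P_{xp}-P_{p'p}$ depends smoothly on all three points, and vanishes if $x=p$ or $p=p'$. If the three points are within distance $O(\rho)$ of each other, it follows that
$$P_{p'x}P_{xp}-P_{p'p}=O(\rho^2),\qquad \partial_x^i\big(P_{p'x}P_{xp}\big)=O(\rho)\quad(1\le i\le3).\tag{A.1}$$

For $a=(x,v)$, define the chart
$$\Psi_a(y,z)=\big(\exp_xy,\;P_{\exp_xy,\,x}\exp^{S_x}_vz\big),\qquad y\in T_xM,\ z\in v^\perp,\quad |y|,|z|<2r_0,$$
with $r_0$ small and fixed. Call $b$ *near* $a$ if $b=\Psi_a(y,z)$ with $|y|,|z|\le r_0$, and *far* otherwise. The numbers $|y|$ and $|z|$ are symmetric in $a,b$. The curves $t\mapsto\Psi_a(ty,z)$ are horizontal, and
$$L_\gamma f(a)=(\Delta_y+\gamma\Delta_z)(f\circ\Psi_a)(0).$$

Let $x^i,v^i$, $1\le i\le D$, be the ambient coordinates. Let $X_i$ be the horizontal lift of $\nabla_Mx^i$, and let $Y_i$ be the fibre gradient of $v^i$. Every horizontal vector $Z$ equals $\sum_i\langle Z,X_i\rangle X_i$, and the same holds for vertical vectors and the $Y_i$. Up to sign, the vertical part of $[X_i,X_j]$ is $R(\nabla x^i,\nabla x^j)v$.

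**Lemma A.1.** *For any non-negative rates and any vertex $a$,*
$$|Qf(a)-L_\gamma f(a)|\le C\operatorname{err}(a)\|f\|_{C^4},\qquad \sum_bq(a,b)|b-a|^4+\sum_{b\text{ far}}q(a,b)\le C\operatorname{err}(a),$$
$$\sum_{b\text{ near}}q(a,b)|y|^2=2d+O(\operatorname{err}(a)),\qquad \sum_{b\text{ near}}q(a,b)|z|^2=2(d-1)\gamma+O(\operatorname{err}(a)).$$

*Proof.* The function $|\cdot-a|^4$ is a quartic polynomial with bounded coefficients, and $L_\gamma$ annihilates it at $a$. This gives the second estimate.

Extend $f$ to $\mathbb R^{2D}$ with comparable norm, and let $f_3$ be its cubic Taylor polynomial at $a$. Then $|f-f_3|\le C\|f\|_{C^4}|\cdot-a|^4$ and $L_\gamma(f-f_3)(a)=0$. Since the rates are non-negative, the first estimate follows. For the last two, apply it to smooth extensions of $|y|^2$ and $|z|^2$. ∎

### A.2. Polynomial Kernels on the Fibres

Let $\sigma$ denote the uniform probability measure on a fibre. Fix a smooth function $\hat\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\Pi_T$ multiply spherical harmonics of degree $k$ by $\hat\chi(k/T)$. This self-adjoint operator fixes polynomials of degree at most $T$. Its kernel is a polynomial in $\langle v,v'\rangle$ of degree at most $2T$. We use the standard localization estimate
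$$|\nabla_v^j\Pi_T(v,v')|\le C_{j,k}\,T^{d-1+j}(1+T|v-v'|)^{-k}\qquad(j,k\ge0);\tag{A.2}$$
see [4, §2.6]. On the circle it follows from Poisson summation.

We also need a positive kernel. With $\phi$ the angle between $v$ and $v'$, put
$$\Phi_T(v,v')=c_T\Big|\sum_{j=0}^{T-1}e^{-j/T}e^{ij\phi}\Big|^{2d+4},\qquad\int\Phi_T(v,\cdot)\,d\sigma=1 .$$
This is a polynomial in $\langle v,v'\rangle$ of degree at most $(d+2)T$. Summing the geometric series shows that
$$\Phi_T(v,v')\asymp T^{d-1}(1+T|v-v'|)^{-2d-4}.\tag{A.3}$$
The mean of $f$ over a geodesic sphere of radius $\phi$ is $f+\frac{\phi^2}{2(d-1)}\Delta^Vf+O(\phi^4)\|f\|_{C^4}$. Hence, for a number $\tau\asymp T^{-2}$,
$$\int\Phi_T(v,\cdot)f\,d\sigma=f(v)+\tau\Delta^Vf(v)+O(T^{-4})\|f\|_{C^4}.\tag{A.4}$$

### A.3. Symmetric Discretization of the Base

We use Tchakaloff's theorem [18] in the following form, which is a consequence of Carathéodory's theorem. On a compact metric space, the integrals of $k$ continuous functions against a finite positive measure are reproduced by a positive measure with at most $k+1$ atoms.

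**Lemma A.2.** *There are $c_1,C>0$ such that the following holds for small $0<h\le\ell$. Put $\ell'=3\ell/c_1$. There are at most $Ch^{-d}$ base nodes $x_j\in M$ with masses $m_j>0$, symmetric kernels $k_t\ge0$ for $t\in\{h,\ell'\}$, and a smooth kernel $\kappa$, with these properties.*

1. *The kernel $k_t$ vanishes at distances above $Ct$, and is at least $c_1t^{-d}$ at distances up to $c_1t$.*
2. *For all $x$, we have $\sum_jm_jk_t(x,x_j)=1+O(t^2)$ and*
$$\Delta_t\varphi(x):=\frac3{2t^2}\sum_jm_jk_t(x,x_j)\big(\varphi(x_j)-\varphi(x)\big)=\Delta_M\varphi(x)+O(t^2)\|\varphi\|_{C^4}.$$
3. *Every ball of radius $\ell$ carries mass at most $C\ell^d$.*
4. *The kernel $\kappa$ vanishes at distances above $\ell$, satisfies $|\partial_x^i\kappa|\le C\ell^{-d-i}$ for $i\le3$, and*
$$\sum_jm_j\kappa(x,x_j)\varphi(x_j)=\varphi(x)+O(\ell^{16})\|\varphi\|_{C^{16}}.$$

*Proof.* We first construct kernels of low rank that have these properties for the volume measure.

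The uniform distribution on $\{-1,0,1\}^d$ has covariance $\frac23I$. The even functions $1$ and $e_ie_j$, $i\le j$, are linearly independent on this set. Hence, in a chart where the metric $g$ is close to $I$, there are smooth functions $p_e=p_{-e}>0$, $e\in\{-1,0,1\}^d$, with
$$\sum_ep_e=1,\qquad\sum_ep_e\big(ee^\top+\tfrac23I\big)=\tfrac43g^{-1}.$$
Fix a finite cover by such charts and a subordinate partition of unity. In a chart with cutoff $\chi$, put $a_e=\chi\sqrt{\det g}\,p_e$.

Let $B$ be the centred tensor-product cubic B-spline. It is an even probability density with covariance $\frac13I$, positive exactly on $(-2,2)^d$. By Poisson summation, $\sum_{i\in\mathbb Z^d}(BF)(y-i)=\int BF$ for every polynomial $F$ of degree at most $3$. Define the symmetric kernel
$$\tilde k(y,y')=t^{-d}\sum_{i,e}a_e\big(t(i+e/2)\big)\,B(y/t-i)\,B(y'/t-i-e).$$
Let $U$ take the value $i-y/t$ with probability $B(y/t-i)$, and let $U'$ be independent with density $B$. Then
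$$\int\tilde k(y,y')\big(\varphi(y')-\varphi(y)\big)dy'=\sum_e\mathbb E\Big[a_e\big(y+tU+\tfrac t2e\big)\big(\varphi(y+t(U+e+U'))-\varphi(y)\big)\Big].$$
Expand in $t$. The moments of $U$ up to order three are those of $B$, so the terms of orders one and three vanish by symmetry. The result is
$$\tfrac{t^2}2\operatorname{div}\Big(\sum_ea_e\big(ee^\top+\tfrac23I\big)\nabla\varphi\Big)+O(t^4)\|\varphi\|_{C^4}.$$
Similarly, $\int\tilde k\,dy'=\chi\sqrt{\det g}+O(t^2)$. Divide $\tilde k$ by $\sqrt{\det g(y)\det g(y')}$ and sum over the charts. The resulting kernel $k_t$ has rank $O(t^{-d})$, and satisfies (1) and the integral form of (2).

Next take a partition of unity $\chi_p$ at scale $\ell$, with supports of diameter at most $\ell$, bounded overlap, and $\chi_p\ge c$ on $B(p,c\ell)$. Let $\mathcal C_p$ be the reproducing kernel in $L^2(\chi_p\,d\mathrm{vol})$ of the polynomials of degree at most $15$ in normal coordinates at $p$. Put
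$$\kappa(x,x')=\sum_p\chi_p(x)\,\mathcal C_p(x,x')\,\chi_p(x').$$
This kernel has rank $O(\ell^{-d})$. Rescaling and Taylor's theorem give the integral form of (4).

Finally, apply Tchakaloff's theorem to the span of the products of $k_h(x,\cdot)$, $k_{\ell'}(x,\cdot)$ and $\kappa(x,\cdot)$, $x\in M$, with ambient polynomials of degree at most $15$. This space has dimension $O(h^{-d})$. The total masses of the $k_t$ are preserved, and (3) follows from (1) with $t=\ell'$. Replacing $\varphi$ by its ambient Taylor polynomial at $x$, of degree $3$ or $15$, transfers (2) and (4) to the nodes. ∎

A first-order Taylor expansion also gives
$$|\Delta_h\varphi(x)|\le C\sup_{B(x,Ch)}\big(|\nabla\varphi|+|\nabla^2\varphi|\big).\tag{A.5}$$

## Appendix B. Proofs of Theorems 4.2, 4.3 and Propositions 4.5, 4.6

Replacing $\gamma$ by $\max\{\gamma,\eta\}$ changes $\operatorname{err}$ by $O(\eta)$. Multiplying $\eta$ by a constant changes $s_*$ by a bounded factor. We may therefore assume $\eta\le\gamma\le1$ and work with errors $O(\eta)$. Put $\beta=\gamma^{3/4}\eta^{1/4}$. Then
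$$s_*=\min\{\beta,(\eta/\gamma)^{1/2}\}\ge\sqrt{\gamma\eta}\ge\eta .$$

### B.1. Proof of Theorem 4.2

Normalize $\mu$ to be a probability measure, and assume $\int\operatorname{err}\,d\mu\le C\eta$. We show that symmetry makes $\mu$ almost invariant under the fields $X_i$ and $Y_i$, and deduce that it cannot be concentrated on few points. The use of brackets to pass from horizontal to vertical regularity goes back to Hörmander [9].

For $0<\rho,s\le1$, let $\|\psi\|_{k;\rho,s}$ be the largest supremum norm of a function obtained by applying at most $k$ of the fields $\rho X_i$, $sY_i$ to $\psi$. Put
$$\omega=\omega(\rho,s)=\eta^{1/4}\rho^{-3/2}+\beta s^{-3/2}.$$

**Lemma B.1.** *For every smooth $\psi$,*
$$\Big|\int X_i\psi\,d\mu\Big|\le C\int|\psi|\,d\mu+C\omega\|\psi\|_{2;\rho,s},\qquad
\Big|\int Y_i\psi\,d\mu\Big|\le C\int|\psi|\,d\mu+\frac{C\omega}{\gamma}\|\psi\|_{2;\rho,s}.$$

*Proof.* Assume $\|\psi\|_{2;\rho,s}=1$, and write $a=(x,v)$, $b=(x',v')$. For the first inequality let $A(a,b)=x'^i-x^i$. For the second let
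$$A(a,b)=\tfrac12\chi(x,x')\big[(P_{xx'}v'-v)^i-(P_{x'x}v-v')^i\big],$$
where $\chi$ is a symmetric cutoff equal to $1$ near the diagonal. Both functions are smooth and antisymmetric.

Write $A_a=A(a,\cdot)$. Its gradient at $a$ is $X_i$ in the first case and $Y_i$ in the second. In the second case $A_a(\Psi_a(y,0))=0$. Thus $L_\gamma A_a(a)$ is $O(1)$ and $O(\gamma)$, respectively.

Since $W$ is symmetric, $\sum_{a,b}W(a,b)A(a,b)(\psi(a)+\psi(b))=0$. Equivalently,
$$\sum_a\mu(a)\Big[2\psi(a)\,QA_a(a)+\sum_bq(a,b)A(a,b)\big(\psi(b)-\psi(a)\big)\Big]=0.\tag{B.1}$$

Let $l_a$ be the linear part of $\psi\circ\Psi_a$ at $0$, extended smoothly from the near region with $\|l_a\|_{C^4}\le C(\rho^{-1}+s^{-1})$. For near $b=\Psi_a(y,z)$, put $\xi=|y|/\rho+|z|/s$. Expand $\psi$ along the fibre from $a$ to $\Psi_a(0,z)$, and then horizontally to $b$. This gives
$$|\psi(b)-\psi(a)-l_a(b)|\le C\min\{\xi,\xi^2\}\le C\xi^{3/2}.$$
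We have $|A(a,b)|\le C|b-a|$. By Hölder's inequality and Lemma A.1, these remainders contribute to (B.1) at most
$$C\Big(\sum_{a,b}W(a,b)|b-a|^4\Big)^{1/4}\Big(\sum_{a,\ b\text{ near}}W(a,b)\,\xi^2\Big)^{3/4}\le C\eta^{1/4}\big(\rho^{-2}+\gamma s^{-2}\big)^{3/4}\le C\omega .$$
The remainders for far pairs contribute at most $C\eta(\rho^{-1}+s^{-1})\le C\omega$.

What is left in the bracket of (B.1) is $2\psi(a)QA_a(a)+Q(A_al_a)(a)$. By Lemma A.1, replacing $Q$ by $L_\gamma$ costs $O(\eta(\rho^{-1}+s^{-1}))$ in the mean. Finally, $L_\gamma(A_al_a)(a)$ equals $2X_i\psi(a)$ in the first case and $2\gamma Y_i\psi(a)$ in the second. Both inequalities follow. ∎

**Lemma B.2.** *For every non-empty open $U_0\subset UTM$ there is $c>0$ such that $\mu(U_0)\ge c$ whenever $\eta$ is small enough.*

*Proof.* Consider the group generated by the flows of the $X_i$. Its elements map fibres isometrically onto fibres, and it acts transitively on $M$. By Assumption 4.1, the $X_i$ and their brackets span the tangent space at $(x_0,v_0)$. By Chow's theorem [12, Chapter 2], the orbit of this point contains a neighbourhood of it. The subgroup preserving $S_{x_0}$ thus has an orbit containing a ball of fixed radius about each of its points. Since $S_{x_0}$ is connected, the group is transitive on $UTM$.

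Fix a smooth $\psi\ge0$ and put $I(t)=\int\psi\circ e^{tX_i}\,d\mu$. Lemma B.1 with $\rho=s=1$ gives $|I'|\le C_\psi(I+\eta^{1/4})$ on any fixed time interval. By Gronwall's inequality and iteration, every element $G$ of the group satisfies
$$\int\psi\circ G\,d\mu\le C_{\psi,G}\Big(\int\psi\,d\mu+\eta^{1/4}\Big).$$
Take $\psi\ne0$ supported in $U_0$. By compactness, a finite sum of functions $\psi\circ G$ is positive everywhere. Integrating this sum proves the claim. ∎

Fix neighbourhoods $U_0\Subset U\Subset U_1$ of $(x_0,v_0)$ such that, near $\overline{U_1}$, each $Y_k$ is a smooth combination of the $X_i$ and $[X_i,X_j]$. Let $k(y,z)$ be a smooth probability density that depends only on $|y|,|z|$ and is supported in $|y|,|z|<1$. Define
$$K_{\rho,s}\big(u,\Psi_u(y,z)\big)=\rho^{-d}s^{-(d-1)}k(y/\rho,z/s),\qquad F_{\rho,s}(u)=\int K_{\rho,s}(u,a)\,d\mu(a).$$
For fixed $a$, the function $K_{\rho,s}(\cdot,a)$ has integral comparable to $1$, and its support has volume $O(\rho^ds^{d-1})$.

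**Lemma B.3.** *If $\rho,s$ are small and $\rho^2\le s$, then*
$$\|\partial_\rho F_{\rho,s}\|_{L^1(U)}\le C(1+\omega),\qquad\|\partial_sF_{\rho,s}\|_{L^1(U)}\le C\min\Big\{1+\frac\omega\gamma,\ \frac{1+\omega}\rho\Big\}.$$

*Proof.* In the chart $\Psi_u$, the fields $Y_i$ have no $\partial_y$ component, and the $\partial_z$ component of $X_i$ vanishes at $y=0$. Since $\rho^2\le s$, the fields $\rho X_i$ and $sY_i$ have uniformly smooth coefficients in the variables $(y/\rho,z/s)$ on the support of $K=K_{\rho,s}(u,\cdot)$.

The field $y\cdot\partial_y$ is horizontal, so it equals $\sum_ic_iX_i$ with smooth $c_i$ vanishing at $y=0$. With the divergence taken in the chart,
$$\partial_\rho K=-\rho^{-1}\operatorname{div}(K\,y\cdot\partial_y)=-\sum_iX_i(\rho^{-1}c_iK)+O(K).$$
Let $|\varphi|\le1$ vanish outside $U$, and put $\psi_i(a)=\int\varphi(u)\rho^{-1}c_i(u,a)K_{\rho,s}(u,a)\,du$. By the first paragraph, $\|\psi_i\|_{3;\rho,s}\le C$. Moreover,
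$$\int\varphi\,\partial_\rho F_{\rho,s}=-\sum_i\int X_i\psi_i\,d\mu+O(1).$$
Lemma B.1 now gives the first estimate.

Likewise $z\cdot\partial_z=\sum_kc_k'Y_k$ with $c_k'$ vanishing at $z=0$. Hence
$$\int\varphi\,\partial_sF_{\rho,s}=-\sum_k\int Y_k\psi_k'\,d\mu+O(1),$$
where $\psi_k'$ is supported in $U_1$ and $\|\psi_k'\|_{3;\rho,s}\le C$. Lemma B.1 gives the bound $C(1+\omega/\gamma)$.

For the other bound, express $Y_k$ through brackets and use the identity $cX_iX_j\psi=X_i(cX_j\psi)-(X_ic)X_j\psi$. We obtain $Y_k\psi_k'=\sum_iX_i\phi_i+\phi_0$, with $\|\phi_i\|_{2;\rho,s}$ and $\|\phi_0\|_\infty$ at most $C/\rho$. The first inequality of Lemma B.1 completes the proof. ∎

*Proof of Theorem 4.2.* Let $\Lambda$ be large and $\rho_0$ small; we take $\eta$ small in terms of both. Put
$$(\rho_1,s_1)=(\Lambda\sqrt\eta,\ \Lambda^2s_*).$$
We join this point, within the region $\rho^2\le s$, to a point $(\rho_0,s_0)$ with $\rho_0^2\le s_0\le\rho_0$. Lemma B.3 bounds the change of $F$ in $L^1(U)$ along each part of the path.

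*Case 1: $s_*=\beta$.* First raise $\rho$ to $\sqrt{s_1}$, keeping $s=s_1$. The change is at most
$$C\int_{\rho_1}^{\sqrt{s_1}}\big(1+\eta^{1/4}\rho^{-3/2}+\beta s_1^{-3/2}\big)d\rho\le C\big(\rho_0+\Lambda^{-1/2}+\Lambda^{-2}\big).$$
Then follow $s=\rho^2$ up to $\rho_0$. Starting from any $\rho'\ge\rho_1$, the change along this curve is at most
$$C\int_{\rho'}^{\rho_0}\big(1+\eta^{1/4}\rho^{-3/2}+\beta\rho^{-3}\big)d\rho\le C\big(\rho_0+\Lambda^{-1/2}+\beta/\rho'^2\big).\tag{B.2}$$
Here $\beta/\rho'^2=\Lambda^{-2}$.

*Case 2: $s_*=(\eta/\gamma)^{1/2}$.* Now $\gamma\ge\eta^{1/5}$ and $\beta=\gamma\sqrt{s_*}$. For small $\eta$,
$$\rho_1\le s_1/\sqrt\gamma\le\min\{\sqrt\gamma,\rho_0\}.$$
First raise $\rho$ to $s_1/\sqrt\gamma$, keeping $s=s_1$. As above, the change is at most $C(\rho_0+\Lambda^{-1/2}+\Lambda^{-1})$.

Next follow $s=\rho\sqrt\gamma$ until $\rho=\min\{\sqrt\gamma,\rho_0\}$. On this line $\omega=2\beta s^{-3/2}$, so the change is at most
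$$C\rho_0+\frac{C\beta}\gamma\int_{s_1}^\infty s^{-3/2}ds\le C(\rho_0+\Lambda^{-1}).$$
If $\sqrt\gamma<\rho_0$, finish along $s=\rho^2$. Then (B.2) applies with $\beta/\rho'^2=\sqrt{s_*}\le\eta^{1/5}$.

In both cases,
$$\|F_{\rho_1,s_1}-F_{\rho_0,s_0}\|_{L^1(U)}\le C(\rho_0+\Lambda^{-1/2}+\eta^{1/5}).$$
By Lemma B.2, $\int_UF_{\rho_1,s_1}\ge c_0$, with $c_0>0$ independent of $\Lambda$ and $\rho_0$. Fix these two constants so that the last displayed bound is at most $c_0/2$ for small $\eta$. The integral of $F_{\rho_0,s_0}$ over the support of $F_{\rho_1,s_1}$ is then at least $c_0/2$.

Since $F_{\rho_0,s_0}$ is bounded in terms of $\rho_0$, this support has volume at least a positive constant. Its volume is at most $C|\mathscr X|\rho_1^ds_1^{d-1}$. It is also at most $C\rho_1^d$ times the number of fibres met by $\mathscr X$. Both assertions follow. ∎

### B.2. Proof of Theorem 4.3

#### B.2.1. Two Kernels

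For the moment, let $h,\ell,s$ be any small numbers with $\ell^2\le s$ and with $h/\ell$ so small that $k_h$ has range at most $\ell$. Take the base nodes of Lemma A.2, and put $T=\lceil1/s\rceil$. For $a=(x,v)$ and $b=(x',v')$, define
$$\mathcal J(a,b)=\kappa(x,x')\,\Pi_T(P_{x'x}v,v'),\qquad\mathcal G(a,b)=k_{\ell'}(x,x')\,\Phi_T(P_{x'x}v,v'),$$
$$\mathcal K_i(a,b)=\ell^{-d}\,\mathbf 1\{d_M(x,x')\le i\ell\}\;s^{-(d-1)}\big(1+|P_{x'x}v-v'|/s\big)^{-2d-4}.$$
The kernels $\mathcal G$ and $\mathcal K_i$ are symmetric. By (A.2), (A.3) and Lemma A.2,
$$|\mathcal J|\le C\mathcal K_1,\qquad\mathcal G\ge c\,\mathcal K_3.\tag{B.3}$$
Put
$$\Delta_h^Hf(x,v)=\Delta_h\big[x'\mapsto f(x',P_{x'x}v)\big](x),\qquad\lambda=1-\frac{2\gamma\ell'^2}{3\tau}.$$
For $f\in\mathcal M$ we have $\Delta^H_hf=\Delta^Hf+O(h^2)$.

Call a finitely supported positive measure on a fibre *exact* if it agrees with $\sigma$ on polynomials of degree at most $(2d+4)T$.

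**Lemma B.4.** *Let $\mu=\sum_jm_j\nu_j$, where $\nu_j$ is an exact measure on $S_{x_j}$. For $f\in\mathcal M$ and all $a\in UTM$,*
$$Jf(a):=\sum_b\mu(b)\mathcal J(a,b)f(b)=f(a)+O(\ell^{16}),$$
$$Q_1f(a):=\frac\gamma\tau\sum_b\mu(b)\mathcal G(a,b)\big(f(b)-f(a)\big)=\gamma\Delta^Vf(a)+(1-\lambda)\Delta^Hf(a)+O\Big(\frac{\gamma\ell^4}{s^2}+\gamma s^2\Big).$$

*Proof.* By exactness, the sums over fibres are integrals against $\sigma$. Since $\Pi_T$ fixes $f$ on each fibre, the first formula follows from Lemma A.2(4).

For the second, apply (A.4) in each fibre. Then apply Lemma A.2(2) to $f(x',P_{x'x}v)$ and to $\Delta^Vf(x',P_{x'x}v)$. The error is $O(\gamma\tau^{-1}(\ell^4+\tau\ell^2+s^4))$, which has the stated order. ∎

The next lemma measures the effect of walking along a slightly tilted sheet. We write $g\circ\zeta$ for the function $x\mapsto g(x,\zeta(x))$.

**Lemma B.5.** *Suppose $\rho\ell\le s$, and let $a=(\bar x,\bar v)$. Let $\zeta$ be a unit vector field on $B(\bar x,\ell)$ with $\zeta(\bar x)=\bar v$. Suppose that $\tilde\zeta(x)=P_{\bar xx}\zeta(x)$ satisfies $|\partial\tilde\zeta|\le C\rho$ and $|\partial^2\tilde\zeta|\le C\rho/\ell$. Then, for $g=\mathcal J(\cdot,b)$,*
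$$\sup_{B(\bar x,\ell)}|\nabla(g\circ\zeta)|\le\frac C\ell\mathcal K_2(a,b),\qquad\big|\Delta_h(g\circ\zeta)(\bar x)-\Delta_h^Hg(a)\big|\le\frac{C\rho}{\ell s}\mathcal K_2(a,b).$$

*Proof.* Put $G(x,v)=g(x,P_{x\bar x}v)$. For $x\in B(\bar x,\ell)$ and $|v-\bar v|\le Cs$, estimates (A.1) and (A.2), together with $\ell^2\le s$, give
$$|\partial_x^i\partial_v^jG|\le C\ell^{-i}s^{-j}\mathcal K_2(a,b)\qquad(i+j\le3).$$
We also have $|\tilde\zeta-\bar v|\le C\rho\ell\le Cs$. The first claim follows from the chain rule.

The difference in the second claim is $\Delta_h$ applied to $G(x,\tilde\zeta(x))-G(x,\bar v)$. The first two derivatives of this function are bounded by
$$C\Big(\frac{\rho\ell}{\ell^2s}+\frac\rho{\ell s}+\frac{\rho^2}{s^2}+\frac{\rho/\ell}{s}\Big)\mathcal K_2(a,b)\le\frac{C\rho}{\ell s}\mathcal K_2(a,b).$$
Now use (A.5). ∎

#### B.2.2. Branching Vector Fields

Put $\rho=\sqrt{\theta s}$, where the constant $\theta\le1$ is fixed in Lemma B.7. Let $\mathcal N\subset M$ be a maximal $\rho$-separated set. Choose a partition of unity $(\chi_p)_{p\in\mathcal N}$ with $\chi_p$ supported in $B(p,2\rho)$, $\chi_p\ge c$ on $B(p,\rho)$, and $|\nabla^i\chi_p|\le C\rho^{-i}$ for $i\le2$. For each $p$, let $Z_p\subset S_p$ be a maximal $\rho^2$-separated set.

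For $o\in\mathcal N$, let $I_o=\mathcal N\cap B(o,5\rho)$. These sets have at most $k_0$ elements, for a constant $k_0$. A family $z_p\in Z_p$, indexed by a subset of $I_o$, is *compatible* if
$$|z_p-P_{pp'}z_{p'}|\le C_0\rho^2\quad\text{for all its indices }p,p'.$$

**Lemma B.6.** *For a suitable constant $C_0$ and small $\rho$, every non-empty compatible family extends to a compatible family on $I_o$.*

*Proof.* Add one index $p'$ at a time. By (A.1), the unit vectors $P_{p'p}z_p$ have mutual distances at most $(C_0+C_1)\rho^2$, with $C_1$ independent of $C_0$. Their mean is within $(1-1/k_0)(C_0+C_1)\rho^2$ of each of them.

The mean has length $1-O(\rho^4)$, so some $z_{p'}\in Z_{p'}$ lies within $2\rho^2$ of it. If $C_0=k_0(C_1+2)$, the enlarged family is compatible. ∎

Each compatible family on $I_o$ defines a *sheet with centre $o$*:
$$\zeta(x)=\frac{\sum_p\chi_p(x)P_{xp}z_p}{\big|\sum_p\chi_p(x)P_{xp}z_p\big|},\qquad x\in B(o,3\rho).$$
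Sheets are labelled by their centres and families, and different sheets may coincide on part of their domains. The picture is that of a branched manifold in the sense of Williams [19]. We need three properties.

**(S1)** For $\bar x\in B(o,3\rho)$ and $i=0,1,2$,
$$\big|\partial_x^i\big(P_{\bar xx}\zeta(x)-P_{\bar xo}z_o\big)\big|\le C\rho^{2-i}.$$
Indeed, by compatibility and (A.1), each $P_{\bar xx}P_{xp}z_p-P_{\bar xo}z_o$ is $O(\rho^2)$ and has derivatives $O(\rho)$.

**(S2)** Each $z\in Z_o$ occurs as $z_o$ for at least one and at most $C$ sheets with centre $o$. This follows from Lemma B.6 and the separation of the $Z_p$. Together with (S1), it shows that at most $C$ sheets pass through any point of $UTM$.

**(S3)** The set $N_x$ of values at $x$ of the sheets with centre $o$ is the same for all $o$ with $x\in B(o,3\rho)$. Indeed, $\zeta(x)$ depends only on the $z_p$ with $\chi_p(x)>0$. By Lemma B.6, this subfamily extends to $I_{o'}$ for any other such centre $o'$.

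In particular, $|N_x|\le C\rho^{-2(d-1)}$.

Positive quadratures on scattered points of a sphere were constructed in [11]. We need weights that vary slowly as the points move.

**Lemma B.7.** *If $\theta$ is a small enough constant, there are functions $w_\zeta\asymp\rho^{2(d-1)}$ on the domains of the sheets, with $|\nabla w_\zeta|\le C\rho^{2(d-1)-1}$, such that for every $o$ and every $x\in B(o,3\rho)$ the measure $\sum_{\zeta\text{ with centre }o}w_\zeta(x)\delta_{\zeta(x)}$ is exact.*

*Proof.* Identify $S_x$ with $S_o$ by parallel transport. Divide the Voronoi cell of each $z\in Z_o$ equally among the sheets with $z_o=z$. This partitions the sphere into sets of measure $w_\zeta^0\asymp\rho^{2(d-1)}$, each within $C\rho^2$ of its point $\zeta(x)$.

Let $\nu^0_x=\sum_\zeta w^0_\zeta\delta_{\zeta(x)}$ and $\Pi=\Pi_{(2d+4)T}$. On continuous functions define
$$\mathcal E_xG=\Pi\big[(\Pi G)(\nu_x^0-\sigma)\big].$$
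By (A.2) and (S1), the operator norms satisfy $\|\mathcal E_x\|\le C\rho^2/s=C\theta$ and $\|\nabla_x\mathcal E_x\|\le C\rho/s$. Put
$$H_x=(I+\mathcal E_x)^{-1}1,\qquad w_\zeta(x)=w_\zeta^0\,(\Pi H_x)(\zeta(x)).$$
For small $\theta$, we have $|w_\zeta/w_\zeta^0-1|\le\frac12$ and $|\nabla w_\zeta|\le Cw_\zeta^0\rho/s\le Cw^0_\zeta/\rho$.

If $F$ is a polynomial of degree at most $(2d+4)T$, then $\Pi F=F$. Hence
$$\int F(1-H_x)\,d\sigma=\int F\,\mathcal E_xH_x\,d\sigma=\sum_\zeta w_\zeta(x)F(\zeta(x))-\int FH_x\,d\sigma .$$
This is exactness. ∎

#### B.2.3. The Symmetric Weights

*Proof of Theorem 4.3.* **Step 1: scales and vertices.** For a small constant $\vartheta$, chosen in Step 3, put
$$s=\vartheta^4s_*,\qquad\ell=\vartheta^5(\eta/\gamma)^{1/4}\sqrt{s_*},\qquad h=\vartheta^6\sqrt\eta .$$
From $\sqrt{\gamma\eta}\le s_*=\min\{\beta,(\eta/\gamma)^{1/2}\}$ we get
$$h\le\vartheta\ell,\qquad\ell\le\vartheta^3\sqrt s,\qquad\frac{\gamma\ell^2}{s^2}\le\vartheta^2,\qquad\frac1{\ell\sqrt s}\le\vartheta\frac\gamma{s^2},\tag{B.4}$$
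$$\gamma\ell^4/s^2\le\eta,\qquad\gamma s^2\le\eta,\qquad\ell^{16}\le\eta^2.\tag{B.5}$$
For small $\vartheta$, the hypotheses of B.2.1 hold, $\ell\le\rho/4$, and $\frac12\le\lambda\le1$. Until the end of Step 3, all constants are independent of $\vartheta$.

Let $\mathscr X=\{(x_j,v):v\in N_{x_j}\}$. For a sheet with centre $o$, put $\bar w_\zeta=\chi_ow_\zeta$. Define
$$\nu_j=\sum_\zeta\bar w_\zeta(x_j)\delta_{\zeta(x_j)},\qquad\mu=\sum_jm_j\nu_j .$$
Each $\nu_j$ is a convex combination of exact measures, so it is exact.

By (S3), every vertex over $x_j$ lies on a sheet whose centre is within $\rho$ of $x_j$. With (S2), this gives
$$\mu(a)\asymp m_j\rho^{2(d-1)}\quad\text{for every vertex $a$ over }x_j.\tag{B.6}$$
This is the purpose of the branching: the weight of a sheet fades to zero only where it coincides with a sheet of substantial weight.

In particular, $\nu_j$ gives mass $O(s^{d-1})$ to balls of radius $s$. Together with Lemma A.2(3), this yields
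$$\sum_b\mu(b)\mathcal K_3(a,b)\le C,\qquad\sum_{a'}\mu(a')\mathcal K_1(a,a')\mathcal K_2(a',b)\le C\mathcal K_3(a,b).\tag{B.7}$$
For the second bound, note that one of the two fibre distances is at least half that from $a$ to $b$, up to a holonomy error $O(\ell^2)=O(s)$. Bound the corresponding factor by $C\mathcal K_3(a,b)$ and sum the other.

**Step 2: the walk along the sheets.** For $a=(x_j,v)$ and $b=(x_k,v')$, put
$$W_0(a,b)=\frac{3\,m_jm_k\,k_h(x_j,x_k)}{2h^2}\sum_{\zeta\text{ through $a$ and $b$}}\frac{\bar w_\zeta(x_j)+\bar w_\zeta(x_k)}2 .$$
These weights are symmetric and non-negative. Let $Q_0$ be their generator with respect to $\mu$. By (B.6), its total rates are $O(h^{-2})$.

Every sheet contributing at $a$ is defined on all of $B(x_j,\ell)$. Write the average of the two weights as $\bar w_\zeta(x_j)+O(h\rho^{2(d-1)-1})$. By (S2) and (B.6),
$$Q_0g(a)=\sum_{\zeta\text{ through }a}\frac{m_j\bar w_\zeta(x_j)}{\mu(a)}\,\Delta_h(g\circ\zeta)(x_j)+O\Big(\frac1\rho\max_\zeta\sup_{B(x_j,\ell)}|\nabla(g\circ\zeta)|\Big),$$
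where the maximum is over the contributing sheets. The coefficients in the sum add up to $1$. Lemma B.5 applies by (S1), and $\rho/s\le1/\rho$. Therefore
$$\big|(\Delta_h^H-Q_0)\mathcal J(\cdot,b)\,(a)\big|\le\frac C{\ell\rho}\mathcal K_2(a,b).\tag{B.8}$$

**Step 3: a symmetric correction.** Let $\mathcal P$ be the space of functions on $\bigcup_jS_{x_j}$ that are polynomials of degree at most $2T$ on each fibre. Give it the inner product $\sum_jm_j\int fg\,d\sigma$.

Parallel transport is a linear isometry, so $\Delta_h^H$ preserves $\mathcal P$ and is self-adjoint there. By exactness, the restriction map $\iota:\mathcal P\to L^2(\mathscr X,\mu)$ satisfies $\iota^*\iota=I$. The operator $J$ maps $L^2(\mathscr X,\mu)$ into $\mathcal P$. Define
$$\mathcal D=\iota\Delta_h^H-Q_0\iota,\qquad\mathcal R=\mathcal DJ+(\mathcal DJ)^*-(\iota J)^*\mathcal DJ .$$
The operator $\iota^*\mathcal D=\Delta_h^H-\iota^*Q_0\iota$ is self-adjoint, and hence so is $\mathcal R$. The formula for $\mathcal R$ is a block version of Powell's symmetric secant update [14]. Exact quadrature plays the same part here as it does for summation-by-parts operators [8].

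By (B.3), (B.7), (B.8) and (B.4), the kernel of $\mathcal R$ with respect to $\mu$ satisfies
$$|\mathcal R(a,b)|\le\frac C{\ell\rho}\mathcal K_3(a,b)\le C\vartheta\,\frac\gamma\tau\,\mathcal G(a,b).$$
Fix $\vartheta$ so that $C\vartheta\le1$. Then the weights
$$W(a,b)=\lambda W_0(a,b)+\mu(a)\mu(b)\Big[\frac\gamma\tau\mathcal G(a,b)+\lambda\mathcal R(a,b)\Big]$$
are symmetric and non-negative.

**Step 4: the error.** Let $f\in\mathcal M$, viewed as an element of $\mathcal P$. By Lemma B.4 and (B.5), $J\iota f=f+g$ with $\|g\|_\infty\le C\eta^2$. Since $\mathcal D^*\iota=\iota^*\mathcal D$,
$$\mathcal R\iota f=\mathcal Df+\big(I-(\iota J)^*\big)\mathcal Dg .$$
Now $\|\mathcal Dg\|_\infty\le Ch^{-2}\|g\|_\infty=O(\eta)$, and $(\iota J)^*$ is bounded in the supremum norm by (B.7). Thus $\mathcal R\iota f=\mathcal Df+O(\eta)$. In particular, $\mathcal R1=O(\eta)$. At every vertex,
$$\begin{aligned}Qf&=\lambda Q_0f+Q_1f+\lambda\big(\mathcal R\iota f-f\,\mathcal R1\big)\\&=\lambda\Delta_h^Hf+Q_1f+O(\eta)=L_\gamma f+O(\eta),\end{aligned}$$
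by Lemma B.4 and (B.5).

The graph meets $O(h^{-d})=O(\eta^{-d/2})$ fibres and has $O(s_*^{-(d-1)})$ vertices in each. Finally, with $\mu$ fixed, the numbers $Qf(a)$ for $f\in\mathcal M$ and $a\in\mathscr X$ are linear in the edge weights. By Carathéodory's theorem for cones, the same numbers are obtained with at most $|\mathcal M||\mathscr X|$ edges. ∎

### B.3. Proof of Proposition 4.5

Suppose $\operatorname{err}(a)=O(\eta)$. By Lemma A.1, for small $\eta$,
$$\sum_{b\text{ near}}q(a,b)|y|^2\ge1,\qquad\sum_{b\text{ near}}q(a,b)\Big(\frac{|y|^4}\eta+\frac{|z|^2}\gamma\Big)\le C .$$
Hence some sample point $b$ has $y\ne0$ and $|y|^4/\eta+|z|^2/\gamma\le C|y|^2$. This point lies on another fibre, and satisfies $|y|\le C\sqrt\eta$ and $|z|\le C\sqrt{\gamma\eta}$.

That region has volume $O(\eta^{d/2}(\gamma\eta)^{(d-1)/2})$. Each sample point on another fibre is independent of $a$ and has bounded density. A union bound finishes the proof. ∎

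### B.4. Proof of Proposition 4.6

Without symmetry, sheets may simply end, provided that the walk rarely reaches their edges.

Fix a small $\varepsilon>0$, and put
$$s=\beta\eta^{-2\varepsilon},\quad\ell=(\eta/\gamma)^{1/4}\sqrt s,\quad h=\sqrt\eta,\quad r=s/\sqrt\gamma,\quad\rho=C_2\,r\log(1/\eta).$$
Write $u=(\eta/\gamma)^{1/4}$. At $\varepsilon=0$ we would have
$$\frac h\ell=\frac\ell r=\frac{rs}{\gamma\ell}=u^{1/2},\qquad\frac{r\ell}s=u^{3/2},\qquad r=u\sqrt\gamma,\qquad\frac{\gamma s^2}\eta=\Big(\frac{\gamma^5}\eta\Big)^{1/2}.$$
These are positive powers of $\eta$, and they remain so for small $\varepsilon$. Consequently the hypotheses of B.2.1 and the bounds (B.5) hold, $\lambda\to1$, $\rho\to0$, $\rho\ell\le s$, and
$$\frac\rho{\ell s}=o\Big(\frac\gamma{s^2}\Big).\tag{B.9}$$

Let $\mathcal N$ now be a maximal $r$-separated set in $M$. For $p\in\mathcal N$, Tchakaloff's theorem gives an exact measure on $S_p$ whose support $Z_p$ has $O(s^{-(d-1)})$ points. The vertices are
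$$(x_j,P_{x_jp}z),\qquad p\in\mathcal N,\quad z\in Z_p,\quad d_M(x_j,p)\le\rho .$$
After generic rotations of the $Z_p$, these points are distinct. Their number is $O(\eta^{-d/2}s^{-(d-1)}\log^d(1/\eta))$, which is at most $\eta^\varepsilon N(\eta,\gamma)$ for small $\eta$.

Let $\nu_j$ be the exact measure transported to $x_j$ from a nearest point of $\mathcal N$. Put $\mu_0=\sum_jm_j\nu_j$, and use $\mu_0$ to define $J$ and $Q_1$. Call a vertex *interior* if $d_M(x_j,p)\le\rho-\ell$. At the other vertices use the rates of $Q_1$. There $\operatorname{err}=O(1)$, by Lemma B.4.

At an interior vertex $a$, let $\zeta(x)=P_{xp}z$ and $Q_0f(a)=\Delta_h(f\circ\zeta)(x_j)$. Use the rates of $\lambda Q_0$, together with the rates
$$\mu_0(b)\Big[\frac\gamma\tau\mathcal G(a,b)+\lambda(\Delta_h^H-Q_0)\mathcal J(\cdot,b)\,(a)\Big].$$
By (A.1), Lemma B.5, (B.3) and (B.9), the bracket is $(1+o(1))\gamma\tau^{-1}\mathcal G(a,b)$, so it is non-negative. For $f\in\mathcal M$, Lemma B.4 gives $(\Delta_h^H-Q_0)Jf=(\Delta_h^H-Q_0)f+O(\eta)$. As in Step 4 above, it follows that $\operatorname{err}(a)=O(\eta)$.

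It remains to bound the stationary mass of the non-interior vertices. For a small constant $\alpha>0$, put
$$V(x_j,P_{x_jp}z)=\exp\Big(\alpha\sqrt{1+|x_j-p|^2/r^2}\Big).$$
By (A.5), $|Q_0V|\le C\alpha r^{-2}V$. From every vertex, the remaining jumps have total rate comparable to $\gamma/\tau\asymp r^{-2}$. They land in the support of $\mu_0$, where $V\le C$. For small $\alpha$ we therefore have
$$QV\le r^{-2}(C-cV).$$
Integrating against any stationary distribution shows that the mean of $V$ is $O(1)$.

If $C_2$ is large, then $V\ge1/\eta$ at all non-interior vertices. Their stationary mass is thus $O(\eta)$, and so is the mean error. ∎
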